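# The Threshold of Block Segmentation in the Quadtree Bayes Code and the Coding Gain near It

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayes code of Nakahara and Matsushima mixes over all quadtree segmentations of an image. It is designed for images whose statistics vary from region to region. However, it can also gain on a homogeneous texture, by cutting out clusters that occur by chance. In this paper, we determine how this gain sets in for binary images made of independent, identically distributed tiles. The gain per pixel is exactly zero in a neighborhood of white noise. At distance $\varepsilon$ from the set of textures with zero gain, it is $\exp\{-(\frac14+o(1))\ln^2(1/\varepsilon)\}$. At the threshold, the expected number of blocks in the posterior segmentation of $n$ pixels is $\exp\{(2+o(1))\sqrt{\ln n}\}$. The constants $\frac14$ and $2$ do not depend on the texture, the tile size, or the splitting probability of the prior. The proof treats the code as a recursion of Derrida–Retaux type whose penalty grows with the level. This growth produces a critical law different from those known for a constant penalty.

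## I. Introduction

### A. The Bayes code for the quadtree model

Nakahara and Matsushima [1] regard the quadtree segmentation of an image as a random model variable. Each block is split with a given probability, and each leaf has its own parameter. They show that the mixture over all quadtrees can be computed exactly, in the manner of context tree weighting [2]. The resulting code is Bayes optimal for their model.

This optimality does not describe the code on other sources. The asymptotics of Bayes codes [3] concern a fixed parametric family, whereas here the number of available parameters grows with the image. Results on tree priors such as [4] concern the estimation of a function from independent observations.

### B. Block segmentation of a homogeneous texture

Consider an image whose pixels are locally dependent, with the same statistics everywhere. It has no true segmentation. Nevertheless, some small blocks are nearly constant by chance, and giving them their own parameters shortens the code.

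To reach such a block, the code must split all its ancestors. Each split adds three parameters, and a parameter for $n$ pixels costs about $\frac12\ln n$ nats. A cluster is therefore useful only if it can share these costs with enough other clusters. We ask whether there is a threshold at which segmentation starts to reduce the coding rate, and how large the reduction is just beyond it.

### C. Recursions on trees with a constant penalty

The closest earlier work concerns the recursion
$$Y_{k+1}=\big(Y_k^{(1)}+\dots+Y_k^{(m)}-1\big)_+$$
of Collet, Eckmann, Glaser and Martin [5] and Derrida and Retaux [6]. The latter predicted that $\lim m^{-k}\mathbb EY_k$ behaves like $\exp(-C/\sqrt\varepsilon)$ at distance $\varepsilon$ from criticality. The exponent $\frac12$ was proved for integer-valued laws in [7]. Sharp constants for solvable families are in [8], [9], [10], and [10] also reports a recent proof of the sharp form in the integer-valued case.

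These results do not cover the Bayes code. Its recursion is real-valued, the positive part is replaced by a smooth maximum with a dependent random term, and the penalty grows linearly in $k$. The last difference changes the answer.

We use several ideas from this literature. Our limit equation extends the coalescence equation of [6]. Lemma 4 uses continuum versions of the criterion of [5] and of an auxiliary function from [11], [7]. Counting open paths to measure a perturbation comes from [7]. For a constant penalty, the linearization of the Riccati equation and its rational solutions appear in [12].

### D. The contribution of this paper

We obtain the following results.

1. The asymptotics of the logarithm of the coding gain at the threshold, with its exact constant (Theorem 1).
2. The growth of the expected number of blocks at the threshold (Theorem 2).
3. A universal limit profile for the critical recursion, from which both constants follow (Theorem 3).

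To our knowledge, neither the question nor this critical law has been studied before.

Section II defines the source and the code. Section III states the main theorems, and Section IV describes the recursion behind them. Section V gives examples, Section VI describes future works, and Section VII concludes. The proofs are in the appendices.

## II. The stochastic model and the code

All logarithms are natural. A block of level $k$ is a dyadic square of $2^k\times2^k$ binary pixels. We use the leaf model from the experiments of [1], with any fixed splitting probability $g\in(0,1)$.

**Definition 1.** For a block $v$ with $n_1$ ones and $n_0$ zeros, let
$$K(v)=\int_0^1\vartheta^{n_1}(1-\vartheta)^{n_0}\,\mathrm{Beta}(\vartheta\mid\tfrac12,\tfrac12)\,d\vartheta .$$
The probability assigned by the Bayes code is given by $Q_0=K$ and
$$Q_{k+1}(v)=(1-g)K(v)+g\prod_{i=1}^4Q_k(v^{(i)}),\tag{1}$$
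where $v^{(1)},\dots,v^{(4)}$ are the quadrants of $v$.

The code length of an image of level $d$ is $-\ln Q_d$, up to rounding. Under the posterior, each block reached by the tree is split independently, with probability equal to the share of the second term in (1). Let $N_d$ denote the posterior mean of the number of leaves.

**Assumption 1.** Fix $r\ge2$ and call the blocks of level $r$ *tiles*. The tiles $v_1,v_2,\dots$ are independent with a common law $\mu$. This law belongs to the set $\mathcal P$ of laws that give positive probability to every tile pattern.

Pixels within a tile may be dependent in any way. Let $\theta=\theta(\mu)$ be the expected fraction of ones, and let $p_\theta(v)=\theta^{n_1}(1-\theta)^{n_0}$.

**Definition 2.** The *coding gain* of segmentation is
$$F(\mu)=\lim_{d\to\infty}4^{-d}\,\mathbb E\ln\frac{Q_d}{K}.$$
Let $\mathcal N=\{\mu\in\mathcal P:F(\mu)=0\}$, and let $\mathcal S$ be the closure in $\mathcal P$ of $\{F>0\}$. A law in $\mathcal N\cap\mathcal S$ is *critical*.

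Thus $F$ is the saving per pixel relative to the Bayes code with a single block. Proposition 1 below shows that it exists and is continuous and nonnegative.

## III. The coding gain near the threshold

Let $\varepsilon(\mu)$ denote the $\ell^1$ distance from $\mu$ to $\mathcal N$.

**Theorem 1.** Uniformly on compact subsets of $\mathcal P$, as $\varepsilon=\varepsilon(\mu)\downarrow0$,
$$F(\mu)=\exp\Big\{-\Big(\frac14+o(1)\Big)\ln^2\frac1\varepsilon\Big\}.$$

Theorem 1 means that the transition has infinite order: the gain is smaller than every power of $\varepsilon$. It is nevertheless much larger than the value $\exp(-C/\sqrt\varepsilon)$ associated with a constant penalty.

**Theorem 2.** If $\mu$ is critical, then, with $n=4^d\to\infty$,
$$\mathbb EN_d=\exp\big\{(2+o(1))\sqrt{\ln n}\big\}.$$

The proofs of Theorems 1 and 2 are in Appendix B.

## IV. The recursion behind the coding gain

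From now on, $\mu$ ranges over a compact set $\mathcal K\subset\mathcal P$. Positive constants $c,C$ may depend on $\mathcal K,g,r$ and on parameters already fixed in a proof.

**Definition 3.** For a block of level $k\ge r$, let
$$X_k=\ln\frac{2^{k+1}Q_k}{(1-g)p_\theta},\qquad \xi_k=\ln\frac{2^{k+1}K}{p_\theta},\qquad a_k=(3k+2)\ln2-\ln\big(g(1-g)^3\big).$$
Put $\alpha=a_{k+1}-a_k=3\ln2$, $\ t_k=(\ln4)/a_k$ and $\ell_k=\sqrt{k/\ln4}$.

Let $S_k$ be the sum of the four independent values of $X_k$ in the quadrants of a block. Then (1) becomes
$$e^{X_{k+1}}=e^{\xi_{k+1}}+e^{S_k-a_k}.\tag{2}$$
The posterior splitting probability is $e^{S_k-a_k-X_{k+1}}$.

**Proposition 1.** The limit $F$ exists, is continuous, and equals $\lim4^{-k}\mathbb EX_k\ge0$. Let
$$T=T(\mu)=\inf\{k\ge r:\mathbb EX_k>a_k\}.$$
Then $F=0$ if $T=\infty$, and otherwise
$$\tfrac13a_T4^{-T}\le F\le CT4^{-T}.\tag{3}$$

**Definition 4.** A pair $(\mu,k)$ is *$M$-admissible* if $k\ge M$ and $T(\mu)\ge k+Mk^{2/3}$. A statement holds *for admissible pairs* if it holds for all $M$-admissible pairs when $M$ is large enough. An *admissible sequence* consists of $M$-admissible pairs with $M\to\infty$.

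**Theorem 3.** Along every admissible sequence with $\mu\in\mathcal K\cap\mathcal S$, and for every continuous compactly supported $\varphi$ on $[0,\infty)$,
$$3\ell_k\,\mathbb E\Big[(e^{t_kX_k}-1)\,\varphi\Big(\frac{X_k}{a_k\ell_k}\Big)\Big]\longrightarrow2\int_0^\infty\varphi(x)\,dx .$$

The proof is in Appendix A. In outline, the theorem gives the constants as follows. Around this flat profile, a perturbation is propagated over $\ell_k$ levels by the operator
$$\mathcal L\varphi(x)=-\varphi'(x)-x\varphi(x)+2\int_x^\infty\varphi .\tag{4}$$
The positive function $x(x+2)e^{-x-x^2/2}$ vanishes at $0$ and has eigenvalue $1$. Hence a perturbation grows by about
$$\exp\Big(\sum_{k\le d}1/\ell_k\Big)\approx\exp\big(2\sqrt{d\ln4}\big).$$
A perturbation of size $\varepsilon$ becomes visible when $2\sqrt{T\ln4}\approx\ln(1/\varepsilon)$, and (3) then gives the constant $\frac14$.

## V. Examples

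### A. Textures close to white noise

**Corollary 1.** Every law in $\mathcal P$ with i.i.d. pixels is an interior point of $\mathcal N$.

For example, take $g=\frac12$ as in [1], and $r=2$. Start from fair white noise and replace each tile, with probability $\rho<1$, by a constant tile of uniformly random color. The gain is zero for all small $\rho$.

A constant tile has $X_2\ge16\ln2$, and $a_2=12\ln2$. Inequality (9) below therefore gives $F>0$ for $\rho>13/48$. In particular, critical laws exist.

### B. Rearranging the pixels of a tile

Let $w_1$ be a tile whose only ones fill a block of level 1. Let $w_0$ be obtained by moving two of these ones to a sibling block. Put $\eta_0=\delta_{w_1}-\delta_{w_0}$.

**Corollary 2.** If $\mu$ is critical, then $\ln F(\mu+u\eta_0)\sim-\frac14\ln^2(1/u)$ as $u\downarrow0$.

## VI. Future works

Our source has independent tiles aligned with the quadtree. The first remaining problem is to treat stationary random fields, where the four quadrants are dependent. The second is to treat other leaf models, such as the autoregressive ones suggested in [1]. Finally, our proof uses compactness and gives no rate for the $o(1)$ terms.

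## VII. Conclusion

On homogeneous textures, the quadtree Bayes code has a threshold below which segmentation does not change the coding rate. We determined the gain just above it and the number of blocks at it, with universal constants in the exponents. The growing cost of a parameter leads to a critical law different from that of the Derrida–Retaux recursion.

## Appendix A. Validity of the limit profile

Lemmas 1–5 show that the rescaled laws have nonzero subsequential limits, defined for all rescaled times. Lemma 6 shows that only one such limit is possible.

### A. Elementary properties and proof of Proposition 1

Let $\hat\theta$ be the fraction of ones in a block of $n=4^k$ pixels, and let $\zeta_k=2^k(\hat\theta-\theta)$. We have
$$\frac1{2\sqrt n}\le \frac K{p_{\hat\theta}}\le \frac C{\sqrt n}.$$
The lower bound is [2, Lemma 1], and the upper bound follows from Stirling's formula. Together with Hoeffding's inequality for the tiles, this gives
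$$0\le\xi_k\le C(1+\zeta_k^2),\qquad\mathbb P(|\zeta_k|>x)\le2e^{-cx^2}.\tag{5}$$
Hence $X_k\ge\xi_k\ge0$, and
$$(S_k-a_k)_+\le X_{k+1}\le\max(S_k-a_k,\xi_{k+1})+\ln2.\tag{6}$$
For small $s>0$, concavity of $x^s$ gives
$$0\le e^{sX_{k+1}}-e^{s(S_k-a_k)_+}\le(1+e^{\xi_{k+1}})^s-1,\tag{7}$$
and the right side has mean $O(s)$. Put $H_k(s)=\mathbb Ee^{sX_k}-1$. Since $e^{s(x-a)_+}-1\le e^{-sa}(e^{sx}-1)$ for $x,a\ge0$,
$$H_{k+1}(s)\le4e^{-sa_k}H_k(s)(1+H_k(s))^3+Cs.\tag{8}$$

By (6), $-a_k\le\mathbb EX_{k+1}-4\mathbb EX_k\le C$. Thus $4^{-k}\mathbb EX_k$ converges uniformly on $\mathcal K$, and its limit is $F$ by (5). Summing the increments gives
$$\mathbb EX_k-\tfrac13(a_k+\ln2)\le4^kF\le\mathbb EX_k+C.\tag{9}$$
Proposition 1 follows, using $\mathbb EX_T\le 4a_{T-1}+C$. ∎

We also need the effect of changing one tile. Let $\pi_d$ be the posterior probability that all strict ancestors of the first tile are split, in an image of level $d$. Put
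$$I_d=4^{d-r}\,\mathbb E[\pi_d\mid v_1=w_0].$$
The tiles $w_0,w_1$ have the same number of ones. Moreover, $Q_r(w_1)>Q_r(w_0)$, since on a block of level 1, $K$ is larger for a constant block than for one with two ones. Replacing $v_1=w_0$ by $w_1$ therefore multiplies $Q_d$ by $1+c_0\pi_d$, where $c_0=Q_r(w_1)/Q_r(w_0)-1>0$. By symmetry, for each tile $i$,
$$\mathbb E[X_d\mid v_i=w_1]-\mathbb E[X_d\mid v_i=w_0]\ge c\,4^{r-d}I_d.\tag{10}$$

### B. The tail of the recursion

Let $A_{k,n}=a_k+\dots+a_{k+n-1}$, and define
$$\Lambda_k=\max\{n\ge0:X_k\ge A_{k,n}\},\qquad q_k(n)=-4^n\ln\mathbb P(\Lambda_k<n).$$
Thus $\Lambda_k$ is the number of further penalties that $X_k$ can pay.

**Lemma 1.** (i) If $n\ge2$ and $k+n\le T$, then
$$\tfrac12q_k(n)\le4^n\mathbb P(\Lambda_k\ge n)\le q_k(n)\le12.$$
(ii) If $(\mu,k+y)$ is admissible, $1\le\ell\le\sqrt k/4$ and $y\ge3\ell$, with $\ell,y$ integers, then $\sum_{y\le n<y+\ell}q_k(n)\le C/\ell$.

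*Proof.* (i) By (6), $\Lambda_{k+1}\ge\max_i\Lambda_k^{(i)}-1$. Hence
$$q_{k+1}(n)\ge q_k(n+1).\tag{11}$$
For $j<T$, Markov's inequality gives $\mathbb P(\Lambda_j\ge2)\le\frac12$, so $q_j(2)\le16\ln2$. This and (11) prove (i).

(ii) By (11), it suffices to bound $m_k=\ell\sum_{3\ell\le n<4\ell}q_k(n)$. For $2\ell<y\le3\ell$ and $y\le i<y+\ell$, define
$$E_i=\{\min(\Lambda_k,y+\ell-1)=i,\ \Lambda_k\le2y-2\}.$$
Suppose that the first two quadrants satisfy $E_i$ and $E_j$, and put $n=i+j-2$. Both have $\Lambda_k\le n$. Since $ij\le k$,
$$A_{k,i}+A_{k,j}=A_{k,i+j}-\alpha ij\ge A_{k,n+1},$$
so $\Lambda_{k+1}\ge n$. Writing $b=\mathbb P(\Lambda_k\le n)$ and $\Sigma_n=\sum_{i+j=n+2}\mathbb P(E_i)\mathbb P(E_j)$, we get
$$\mathbb P(\Lambda_{k+1}<n)\le b^4-b^2\Sigma_n\le b^4(1-\Sigma_n).$$
Taking logarithms and summing,
$$\sum_{n=2y-2}^{2y+2\ell-4}\big(q_{k+1}(n)-q_k(n+1)\big)\ge\frac1{16}\Big(\sum_i4^i\mathbb P(E_i)\Big)^2.$$
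By (i),
$$\sum_i4^i\mathbb P(E_i)\ge\frac38\sum_{y\le n<y+\ell}q_k(n)-12\cdot4^{-\ell}.$$

Suppose that $m_k$ exceeds a large constant. Apply these inequalities at the levels $k+s$, $0\le s<\ell$, with $y=3\ell-s$. By (11), each application contributes at least $c(m_k/\ell)^2$, and the contributions accumulate:
$$\sum_{4\ell\le n<7\ell}q_{k+\ell}(n)\ge c\,m_k^2/\ell .$$
Split this range into three equal parts and use (11) again. For some $k'\in\{k+2\ell,k+3\ell,k+4\ell\}$, we obtain $m_{k'}\ge cm_k^2/3\ge2m_k$.

Repeating contradicts the bound $m\le12\ell^2$ within $O(\ell\ln 2\ell)$ levels. All these levels lie well below $T$ by admissibility. ∎

On $\{X_k\le a_k\sqrt k\}$ we have $X_k\le(\Lambda_k+2)a_k$. Summing (ii) over windows of geometrically increasing length gives, for admissible pairs and $y>0$,
$$\mathbb E\big[e^{t_kX_k};\ ya_k\le X_k\le a_k\sqrt k\big]\le C/y.\tag{12}$$

### C. The recursion becomes small at some level

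**Lemma 2.** If $F(\mu)=0$, then $\liminf_k\mathbb EX_k/a_k=0$.

*Proof.* **Step 1: $X_k/a_k$ does not stay near $\frac13$.** Let $\delta=10^{-3}$, and suppose that $\|X_k-a_k/3\|_2\le\delta a_k$ for all large $k$. Let $\sigma_k\le\delta a_k$ be the standard deviation of $X_k$. By (2),
$$e_k:=X_{k+1}-S_k+a_k\le e^{-\delta a_k}+(\xi_{k+1}-\delta a_k)_++\big((1+2\delta)a_k-S_k\big)_+ .$$
If the last term is nonzero, some quadrant $i$ is at least $a_k/20$ below its mean. The term is then at most $5\delta a_k+\sum_{j\ne i}|X_k^{(j)}-\mathbb EX_k|$. By independence and Chebyshev's inequality, its $L^2$ norm is at most $(40\sigma_k/a_k)(8\delta a_k)\le\sigma_k/2$.

Hence $\sigma_{k+1}\ge\frac32\sigma_k-Ce^{-ck}$. Since $\sigma_k=O(k)$, this forces $\sigma_k\le Ce^{-ck}$, and so $\sum_k\mathbb Ee_k<\infty$.

Now $-\ln\pi_d$ is the sum of the nonnegative $e_k$ along the ancestors of the first tile. Jensen's inequality gives $\mathbb E[\pi_d\mid v_1=w_0]\ge c$. By (10),
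$$\sigma_d^2\ge\sum_i\operatorname{Var}\mathbb E[X_d\mid v_i]\ge c\,4^d,$$
a contradiction.

**Step 2: a limit with constant penalty.** Suppose that the lemma fails. Choose levels $k\to\infty$ with $\|X_k/a_k-\frac13\|_2>\delta$. Along a subsequence, $X_{k+j}/a_k$ converges in law to some $Y_j$ for each $j\ge0$. Moments converge as well, by Lemma 1(i) and $A_{k,n}\le n^2a_k$.

By (6), $Y_{j+1}$ has the law of $(\sum_{i=1}^4Y_j^{(i)}-1)_+$. Moreover, $Y_0\not\equiv\frac13$, $\ \mathbb P(Y_j>x)\le C4^{-x}$, and $\mathbb P(Y_j>0)\ge\beta$ for some $\beta>0$.

Let $G_j=\mathbb Ee^{tY_j}$, $\rho_j=4e^{-t}G_j^3$ and $t_*=\sup\{t:\sup_jG_j<\infty\}>0$. Fix $0<t<t_*$. Since $G_{j+1}\ge e^{-t}G_j^4$, boundedness forces $G_j\le e^{t/3}$. For $B_j=\mathbb E[e^{tY_j};Y_j>0]\ge\beta G_j$,
$$B_{j+1}\le e^{-t}\big(G_j^4-(G_j-B_j)^4\big)\le(1-\beta/2)\rho_jB_j.$$
Therefore
$$\rho_j\cdots\rho_{j+n-1}\ge\beta e^{-t/3}e^{\beta n/2}.\tag{13}$$

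Put $W_j(y)=\mathbb E[(Y_j-y)_+e^{tY_j}]$. Superadditivity of $x\mapsto(x-y)_+$ gives $W_{j+1}(y-1)\ge\rho_jW_j(y)$ for $y\ge1$. Since $W_j(0)$ is bounded in $j$, (13) yields $W_j(n)\le C_te^{-\beta n/2}$. Thus $t_*\ge t+\beta/4$ for every $t<t_*$, so $t_*=\infty$.

It follows that $Y_j\le\frac13$ almost surely. The numbers $m_j=e^{-t/3}G_j$ satisfy $m_{j+1}\le m_j^4+e^{-t/3}$, and $m_0\to\mathbb P(Y_0=\frac13)<1$ as $t\to\infty$. For large $t$ we eventually have $\rho_j=4m_j^3\le\frac12$, contradicting (13). ∎

### D. The limit equation

Consider an admissible sequence and scales $\ell\to\infty$ with $\ell^2/\ell_k^2\to\gamma\in\{0,1\}$. Write $a=a_k$ and $t=t_k$. For $j=k+\lfloor\tau\ell\rfloor$, define a measure on $[0,\infty)$ by
$$\hat f_\tau(\varphi)=3\ell\,\mathbb E\big[(e^{tX_j}-1)\varphi(X_j/(a\ell))\big].$$

**Lemma 3.** Suppose that, for each $R$, $\hat f_\tau([0,R])$ is bounded locally uniformly for $\tau$ in an open interval. Then, along a subsequence, $\hat f_\tau\to f_\tau$ vaguely at every $\tau$ in that interval. For $\varphi\in C_c^\infty(\mathbb R)$,
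$$df_\tau(\varphi)=\big[f_\tau(-\varphi'-\gamma\tau\varphi)+\tfrac12(f_\tau*f_\tau)(\varphi)\big]d\tau-\varphi(0)\,dP(\tau),\tag{14}$$
in the integrated sense, where $P(\tau)+C\gamma\tau$ is nondecreasing.

*Proof.* Let $\Phi(y)=e^{ty}\varphi(y/(a\ell))$ and $\sigma_j(\varphi)=\mathbb E\Phi(X_j)-\varphi(0)$. The hypothesis and Lemma 1(i) give $\mathbb E\min(X_j/(a\ell),1)=O(\ell^{-2})$. Hence
$$\sigma_j(\varphi)=\hat f_\tau(\varphi)/(3\ell)+O(\ell^{-2}\|\varphi\|_{C^1}).\tag{15}$$
In particular, the $m$-fold convolution of $\sigma_j$ is $O(\ell^{-m})$ on smooth test functions. By independence,
$$\mathbb E\Phi(S_j-a_j)=e^{-ta_j}(\delta_0+\sigma_j)^{*4}\big(\varphi(\cdot-a_j/(a\ell))\big).$$
Here $4e^{-ta_j}=1-\gamma\tau/\ell+o(1/\ell)$. Expand the convolution, and use $\Phi(x_+)+\Phi(x\wedge0)=\Phi(x)+\Phi(0)$. We obtain
$$\sigma_{j+1}(\varphi)-\sigma_j(\varphi)=\frac{\hat f_\tau(-\varphi'-\gamma\tau\varphi)+\frac12(\hat f_\tau*\hat f_\tau)(\varphi)+o(1)}{3\ell^2}+\beta_j,\tag{16}$$
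where
$$\beta_j=\mathbb E\big[\Phi(X_{j+1})-\Phi((S_j-a_j)_+)\big]-\mathbb E\big[\Phi((S_j-a_j)\wedge0)-\Phi(-a_j)\big].$$

For $|y|\le4a$, we have $\Phi'(y)=te^{ty}(\varphi(0)+O(1/\ell))$. So the second expectation is $b_j(\varphi(0)+O(1/\ell))$, with $b_j\ge0$ independent of $\varphi$.

In the first expectation, the event $\{\xi_{j+1}\le a,\ S_j\le3a_j\}$ contributes $b_j'(\varphi(0)+O(1/\ell))$ in the same way, with $0\le b_j'\le C/k$ by (7). The complement contributes $O(e^{-ca})$. This follows from (2) and (5), because $|\Phi|+|\Phi'|\le e^{C\ell}$ and $\ell=O(\sqrt a)$.

Summing (16) over $O(\ell)$ levels with $\varphi(0)=1$ gives $\sum b_j=O(1/\ell)$. The errors $O((b_j+b_j')/\ell)$ therefore sum to $o(1/\ell)$. Helly's theorem gives a pointwise limit $P$ for the partial sums of $3\ell(b_j-b_j')$. The remaining terms of (16), after multiplication by $3\ell$ and summation, are asymptotically equi-Lipschitz in $\tau$. A diagonal argument over test functions completes the proof. ∎

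Let $h(\tau,z)=\int e^{-zx}f_\tau(dx)$. In a half-plane where these integrals are locally uniformly bounded, cutting off $e^{-zx}$ in (14) gives
$$dh=\big[(z-\gamma\tau)h+\tfrac12h^2\big]d\tau-dP.\tag{17}$$

### E. The mass near the origin

Let $D_k=\mathbb E[e^{t_kX_k}-1;\ X_k\le a_k\sqrt k]$.

**Lemma 4.** For admissible pairs, $D_k\le C/\sqrt k$.

*Proof.* We first show that the following holds for some $M$.

$(*)$ If $(\mu,k)$ is $M$-admissible, $M\le\ell\le\sqrt k/M$, and $D_j\le1/\ell$ for $k-M\ell\le j<k$, then $D_k\le1/(2\ell)$.

**Step 1: passing to a limit.** Take counterexamples with $M\to\infty$, so that $\gamma=0$. For fixed $R$, the hypothesis gives $\hat f_\tau([0,R])\le3+o(1)$ when $\tau<0$. At all times, (12) gives $\hat f_\tau([x,R])\le C/x$.

Let $\chi\ge0$ be a smooth cutoff equal to $1$ on $[0,1]$. The derivation of (16) uses a mass bound only at level $j$. It shows that, while $\hat f_\tau(\chi)\le m$, this quantity increases by at most $C_m/\ell$ per level.

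Pass to a subsequence on which $\hat f_\tau(\chi)$ converges in $[0,\infty]$ at all rational times. Lemma 3 then applies on a maximal interval $(-\infty,\tau_*)$ with $\tau_*>0$. If $\tau_*<\infty$, then $f_\tau(\chi)$ is unbounded as $\tau\uparrow\tau_*$, since otherwise the bound on increments would extend the interval.

For $z>0$, put $J=-\partial_zh$ and $J_2=\partial_z^2h$. The tail bound gives $J_2\le C/z$. Differentiating (17) in $z$ gives, with primes denoting time derivatives,
$$J'=(z+h)J-h,\qquad J_2'=(z+h)J_2+J^2-2J.$$

**Step 2: $J\le1$.** Suppose that $J(\tau_0,z)>1$, and put $E(\tau)=\exp\int_{\tau_0}^\tau(z+h)$. Then $J-1\ge cE$. Since $P$ is nondecreasing, $h\le CE$. By Cauchy–Schwarz,
$$c^2E^2\le J^2\le hJ_2\le CE.$$
Thus $E$ is bounded. This forces both $\tau_*<\infty$ and boundedness of $h$, contradicting Step 1.

**Step 3: $f_0=0$.** By Step 2, $xf_\tau(dx)$ has mass at most one. Complete it to a probability measure $\nu$ by an atom at $\infty$. Set
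$$\Theta=1-J-zJ_2=\int\big(1-(1+zx)e^{-zx}\big)\nu(dx).$$
Since $2(1-(1+y)e^{-y})\ge(1-e^{-y})^2$, we have $\frac12(1-J)^2\le\Theta\le1$. Therefore
$$\Theta'=(z+h)\Theta-z(1-J)^2\ge(h-z)\Theta .$$
The interval $[0,1/(8(z+h))]$ has $\nu$-mass at most $\frac14$, so $1-J\ge cz/(z+h)$. Taking $z=1/s$ and integrating, we get
$$\int_{-s}^0h(\tau,1/s)\,d\tau\le2\ln\big(1+s\,h(-s,1/s)\big)+C.\tag{18}$$

Suppose that $f_0\ne0$. For $s\ge1$, let $E_1(\tau)=\exp(\frac12\int_\tau^0h(\cdot,1/s))$. By (17), on $[-s,0]$,
$$-2E_1'=hE_1\ge h(0,1)/e.$$
Hence the left side of (18) is at least $2\ln s-C$. It follows that $h(-s,1/s)\ge c$ for all large $s$.

Since $h$ decreases in $z$, the left side of (18) then grows linearly in $s$. The right side is $O(\ln s)$, because $h\le3$ at negative times. This contradiction shows that $f_0=0$.

By (12), $\ell D_k\le\frac13\hat f_0([0,R])+C/R$ for every $R$. So $\ell D_k\to0$, which proves $(*)$.

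**Step 4: iteration.** Let $\delta>0$. By Lemma 2 and $\mathbb EX_{j+1}\le4\mathbb EX_j+C$, each $\mu\in\mathcal N$ has $M^2+1$ consecutive levels above $M^4$ on which $\mathbb EX_j/a_j<\delta$. This condition is open in $\mu$.

The compact sets $\mathcal K\cap\{T\ge m\}$ decrease to $\mathcal K\cap\mathcal N$. So every $\mu\in\mathcal K$ with large $T$ has such a window below one fixed level. By (12), $D_j\le4^y\delta+C/y\le1/M$ on the window, for suitable $y$ and $\delta$.

By $(*)$ with $\ell=M$, this bound persists at all later $M$-admissible levels. If $D\le1/\ell$ from level $k'$ on, then $(*)$ gives $D\le1/(2\ell)$ from level $\max(k'+M\ell,M^2\ell^2)+1$ on. Repeatedly doubling $\ell$ proves the lemma. ∎

### F. Exponential moments

Let $s_k(L)=(\ln4)/(\sqrt{a_k}+L)^2$.

**Lemma 5.** There are $L\ge1$ and $C_1,c_1>0$ with the following properties.

(i) If $(\mu,d)$ is admissible, then $H_k(s_k(L))\le C_1/\sqrt k$ for $r\le k\le d$.

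(ii) If $\mu\in\mathcal K\cap\mathcal S$, then $H_k(s_k(2L))\ge c_1/\sqrt k$ for all large $k$, uniformly in $\mu$.

*Proof.* (i) We choose $C_1$, then a starting level $k_0$, then $L$, and finally the admissibility constant, each sufficiently large. For $k\le k_0$, the claim holds because $X_k$ is bounded and $L$ is large.

Write $s_k=s_k(L)$, $\ b_k=(\sqrt{a_k}+L)^2$ and
$$\lambda_k=\ln4-s_ka_k=s_k(b_k-a_k)\asymp L/(\sqrt{a_k}+L).$$
For $k>k_0$, we may assume that $\lambda_k\sqrt k$ is as large as we wish and that $\lambda_{k-1}\le1.1\lambda_k$. Let $y=\lfloor1.5(b_k-a_k)/\alpha\rfloor$. Since $A_{k,n}=n(a_k+\alpha(n-1)/2)$,
$$s_kA_{k,n}\le n(\ln4-\lambda_k/4)\qquad(n\le y).$$
Lemma 4 and Lemma 1(ii), summed over windows of length comparable to $\sqrt k$, give
$$\mathbb E[e^{s_kX_k}-1;\ X_k<A_{k,y}]\le D_k+C\sum_{\sqrt k/2\le n<y}q_k(n)e^{-\lambda_kn/4}\le\frac{C_0}{\sqrt k}.$$
Here $C_0$ is independent of $C_1,k_0,L$.

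By convexity, $s_{k-1}-s_k\ge\alpha s_k/\sqrt{a_kb_k}$. Since $(a_k+3b_k)/4\ge\sqrt{a_kb_k}$, it follows that $(s_{k-1}-s_k)A_{k,y}\ge1.4\lambda_k$ for large $L$. Splitting the expectation at $A_{k,y}$ therefore gives
$$H_k(s_k)\le e^{-1.4\lambda_k}H_k(s_{k-1})+1.4\lambda_kC_0/\sqrt k .$$
The induction hypothesis implies $H_{k-1}(s_{k-1})\le\lambda_{k-1}/100$. So (8) gives
$$H_k(s_k)\le e^{-0.2\lambda_k}\frac{C_1}{\sqrt{k-1}}+\frac{1.4\lambda_kC_0}{\sqrt k}+\frac Ck\le\frac{C_1}{\sqrt k},$$
provided that $C_1\ge100C_0$ and $\lambda_k\sqrt k$ is large.

(ii) Fix a large $k$. Put $s=s_k(2L)$, $x_0=k^{1/4}$, and $\tilde H_j=\mathbb Ee^{s(X_j-x_0)_+}-1$. From (5) and (6), as in (8),
$$\tilde H_{j+1}\le4e^{-s(a_j-4x_0)}\tilde H_j(1+\tilde H_j)^3+Ce^{-cx_0}\qquad(j\ge k).$$
While $\tilde H_j\le k^{-1/2}$, the factor multiplying $\tilde H_j$ is at most $\exp(C/\sqrt k-c(j-k)/k)$. Iteration then gives $\tilde H_{j+1}\le C(\tilde H_k+\sqrt k\,e^{-cx_0})$.

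Thus, for small $c_1$, the inequality $\tilde H_k<c_1/\sqrt k$ implies $\tilde H_j\le k^{-1/2}$ for all $j\ge k$, and hence $F=0$. This inequality is an open condition on $\mu$, and the constants are uniform on a neighborhood of $\mathcal K$. So it fails on $\mathcal K\cap\mathcal S$. Finally, $H_k(s)\ge\tilde H_k$. ∎

### G. The uniqueness of the limit

**Lemma 6.** Fix $\kappa\ge1$ and $C_2,c_2>0$. For each $\tau\in\mathbb R$, let $h(\tau,\cdot)$ be the Laplace transform of a nonnegative measure on $[0,\infty)$, with
$$h(\tau,\tau+\kappa)\le C_2,\qquad h(\tau,\tau+2\kappa)\ge c_2.\tag{19}$$
Suppose that (17) holds with $\gamma=1$ for $\operatorname{Re}z>\tau+\kappa$, and that $P(\tau)+C_2\tau$ is nondecreasing. Then $h(\tau,z)=2/(z-\tau)$.

*Proof.* Let $\mathcal E$ be the class of such solutions. It is invariant under the shifts $(\tau,z)\mapsto(\tau+\tau_0,z+\tau_0)$. By (17) and (19), $P$ has uniformly bounded variation on unit intervals. Helly's and Montel's theorems show that $\mathcal E$ is sequentially compact for pointwise convergence, with $P(0)=0$.

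**Step 1: $h$ is rational in $z$.** Integrate (17) for real $z$, and then use $|h(s,z)|\le h(s,\operatorname{Re}z)$ and Cauchy's estimate. With $z_*=2\kappa+4$ and $x=\operatorname{Re}z-\tau\ge z_*$, this gives
$$\int_\tau^{\tau+1}|h(s,z)|\,ds\le\frac Cx,\qquad\int_\tau^{\tau+1}|\partial_zh(s,z)|\,ds\le\frac C{x^2}.\tag{20}$$
Hence, for $\operatorname{Re}z>\tau+\kappa$, we may define the analytic, nonvanishing function
$$U(\tau,z)=\lim_{\sigma\to-\infty}\exp\Big(\frac12\int_\sigma^0h(s,z_*)\,ds-\frac12\int_\sigma^\tau h(s,z)\,ds\Big).$$
With $V=-hU/2$, equation (17) becomes
$$dU=V\,d\tau,\qquad dV=(z-\tau)V\,d\tau+\tfrac12U\,dP.\tag{21}$$
In the variables $(U,V-PU/2)$, this is a linear differential equation with locally bounded coefficients, polynomial in $z$. Every $z$ satisfies $\operatorname{Re}z>\tau+\kappa$ at early times. Solving forward therefore extends $U(\tau,\cdot)$ and $V(\tau,\cdot)$ to entire functions. By uniqueness, they have no common zero.

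We bound their growth at $\tau=0$. Let $\tau_z=\min(0,\operatorname{Re}z-z_*)$. By (20),
$$\ln|U(\tau_z,z)|\le C\ln(2+|\tau_z|)+C\sum_{n\ge1}\min\Big(\frac1n,\frac{|z-z_*|}{n^2}\Big)\le C\ln(2+|z|).$$
So $U$ and $V$ are polynomially bounded at $\tau_z$.

If $\tau_z<0$, consider the kernel $E(s,s')=\exp\int_s^{s'}(z-\sigma)\,d\sigma$. For $s'\ge s\ge\tau_z$, it satisfies $|E|\le C$ and $\int_s^\infty|E(s,s')|\,ds'\le C/(1+s-\tau_z)$. Variation of constants in (21) gives
$$|U(\tau,z)|\le(2+|z|)^C+C\int_{[\tau_z,\tau)}\frac{|U(s,z)|}{1+s-\tau_z}\,|dP|(s).$$
Gronwall's inequality bounds $U$, and then $V$, by a power of $2+|z|$ on $[\tau_z,0]$.

By Liouville's theorem, $U(0,\cdot)$ and $V(0,\cdot)$ are polynomials. Shifting gives the same at every time. By (20), $U(\tau,z)/U(0,z)\to1$ as $z\to+\infty$. So the degree $m$ and the leading coefficient are constant in time, and we normalize $U$ to be monic.

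Since $h$ is bounded, $V$ has degree at most $m$. By the first equation of (21), its coefficient of $z^m$ vanishes almost everywhere. In particular, $m\ge1$ by (19). By the second equation, $P$ agrees almost everywhere with an absolutely continuous function. Monotonicity of $P+C_2\tau$ makes this true everywhere.

With $p=P'$ and $z_1,\dots,z_m$ the roots of $U$, we obtain
$$U_{\tau\tau}=(z-\tau)U_\tau+\tfrac12pU,\qquad h=-2U_\tau/U,\qquad p=2\Big(\sum_jz_j\Big)'.\tag{22}$$
The coefficients of $U$ thus solve a polynomial differential system and are smooth.

**Step 2: the rightmost root.** Landau's theorem [13, Ch. II, Thm. 5b] says that the Laplace transform of a nonnegative measure is singular at its real abscissa of convergence, when that abscissa is finite. Hence there is a real root $z_1$ with $\operatorname{Re}z_j\le z_1\le\tau+\kappa$ for all $j$.

This root is simple. Suppose that it has multiplicity $n\ge2$ at time $\tau_0$. Since $U_\tau\ne0$ there, the nearby roots satisfy $(z-z_1(\tau_0))^n\sim b(\tau-\tau_0)$ with $b$ real and nonzero. Choose $\tau$ close to $\tau_0$ with $b(\tau-\tau_0)<0$. Then no real root has maximal real part, a contradiction.

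The residue of $h$ at a simple root $z_j$ is $2z_j'$. In particular, $z_1'>0$.

**Step 3: degree one.** If $m=1$, then (22) gives $z_1''=(z_1-\tau)z_1'$. So $y=\ln z_1'$ satisfies $y'=z_1-\tau$ and $y''=e^y-1$. By (19),
$$c_2\kappa\le2e^y\le C_2(\kappa-y').$$
Thus $y$ is bounded below. Conservation of $y'^2/2-e^y+y$ gives $|y'|\le C(1+e^{y/2})$, so $y$ is bounded above as well.

Since $(y^2)''=2y'^2+2y(e^y-1)\ge0$, the bounded function $y^2$ is constant, and $y\equiv0$. Hence $z_1=\tau$, $p=2$, and $h=2/(z-\tau)$.

**Step 4: higher degrees do not occur.** Let $e_i=\sum_j(z_j-\tau)^i$. Comparing coefficients of $z^{m-1}$ in (22) gives $(p-e_2)'=2e_1$. Differentiating along $z_1'=-U_\tau/U_z$ gives
$$\frac d{d\tau}\ln|U_\tau U_z|(\tau,z_1)=z_1-\tau+2z_1'\sum_{j\ne1}\frac1{z_1-z_j}.$$
Therefore $\Gamma=m\ln|U_\tau U_z|(\tau,z_1)-(p-e_2)/2$ satisfies
$$\Gamma'=\sum_{j\ne1}\operatorname{Re}\Big(z_1-z_j+\frac{2mz_1'}{z_1-z_j}\Big)\ge0.\tag{23}$$

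Suppose that $m\ge2$ is the least degree above one occurring in $\mathcal E$. Take a solution of that degree, and consider the limits of its shifts as $\tau_0\to-\infty$. Each limit has at most $m$ poles. If it has exactly $m$, the shifted polynomials $U,V$ converge to those of the limit. Both facts follow by dividing $U$ by its largest coefficient and passing to a limit in $V=-hU/2$.

If all these limits had degree one, then $P(\tau+1)-P(\tau)\to2$ as $\tau\to-\infty$. By (22), $e_1(\tau+1)-e_1(\tau)\to1-m<0$, so $e_1\to+\infty$ in the past. This contradicts $e_1\le m\kappa$.

Hence some limit has degree $m$. Since $\Gamma$ is monotone, it is constant on this limit. By (23), the limit has $\operatorname{Re}z_j=z_1$ for all $j$ and all times.

The inequality $|h(\tau,z)|\le h(\tau,\operatorname{Re}z)$ now shows that all poles are simple and that $|z_j'|\le z_1'$. Since $\operatorname{Re}z_j'=z_1'$, all residues are equal. The measure therefore has density
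$$2z_1'e^{z_1x}\sum_je^{i\omega_jx},\qquad\omega_j=\operatorname{Im}z_j,$$
with distinct $\omega_j$, symmetric about zero. Then $(1-\cos\omega_2x)\sum_je^{i\omega_jx}$ is a nonzero, nonnegative trigonometric polynomial with mean $1-1=0$. This is impossible. ∎

### H. Proof of Theorem 3

Take $\ell=\ell_k$, so that $\gamma=1$, and put $\kappa=2L\sqrt{2/3}$. For $j=k+\lfloor\tau\ell_k\rfloor$ and $i=1,2,3$,
$$a_k\ell_k\big(t_k-s_j(iL)\big)=\tau+i\kappa+o(1).\tag{24}$$
For $0<s<t$, the ratio of $(e^{tx}-1)e^{-(t-s)x}$ to $e^{sx}-1$ lies between $1$ and $t/s$. The same holds for $s\ge t$, with the endpoints exchanged.

So Lemma 5(i) bounds the Laplace transform of $\hat f_\tau$ at $\tau+\kappa+o(1)$. Lemma 3 therefore applies on all of $\mathbb R$, and the transforms converge for $\operatorname{Re}z>\tau+\kappa$. Lemma 5(ii) supplies the lower bound in (19). By Lemma 6, every subsequential limit has $h(0,z)=2/z$, that is, $f_0(dx)=2\,dx$. ∎

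The exponential bound extends this convergence to continuous test functions that are $O(e^{-2\kappa x})$. The convergence is uniform over equicontinuous families with a common bound of this form.

## Appendix B. Proofs of the main theorems

### A. The growth of the posterior tree

Cut the posterior tree at level $r$. This partitions the image into blocks $B$, each a tile or a leaf of higher level. Let $n_B$, $\hat\theta_B$ and $\zeta_B=\sqrt{n_B}(\hat\theta_B-\theta)$ refer to $B$, and put $\omega_B=(1+\zeta_B^2)^{4^r+1}$.

Let $\tilde N_k$ be the posterior mean of $\sum_B\omega_B$. Then $N_k\le4^r\tilde N_k$. With $\omega$ the weight of the whole block,
$$\tilde N_{k+1}=e^{\xi_{k+1}-X_{k+1}}\,\omega+e^{S_k-a_k-X_{k+1}}\sum_{i=1}^4\tilde N_k^{(i)}.\tag{25}$$
Write $\bar s_k=s_k(3L)$.

**Lemma 7.** For every $\delta_0>0$ there is $C$ such that, for admissible $(\mu,d)$ with $\mu\in\mathcal K\cap\mathcal S$:

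(i) $\mathbb E[\tilde N_ke^{\bar s_kX_k}]\le C\exp\{(2+\delta_0)\sqrt{k\ln4}\}$ for $r\le k\le d$.

(ii) $I_d\ge C^{-1}\exp\{(2-\delta_0)\sqrt{d\ln4}\}$.

*Proof.* **Step 1: test functions.** Let $\psi_{\beta,\sigma}(x)=(w^2-1)e^{-w^2/2}$, where $w=\beta x+\sigma$. Direct calculation in (4) gives
$$\mathcal L\psi_{\beta,\sigma}=(\beta w-x)\psi_{\beta,\sigma}+2(\beta^{-1}-\beta)we^{-w^2/2},$$
$$\mathcal Le^{-2\kappa x}=(2\kappa+\kappa^{-1}-x)e^{-2\kappa x}.$$
Fix a small $\delta>0$, and then a much smaller $\eta>0$. Define
$$\varphi^+=\psi_{1,1+\delta}+\eta e^{-2\kappa x},\qquad\varphi^-=\psi_{1-\sqrt\eta,\,1-\delta}-\eta e^{-2\kappa x}.$$
Since $\psi_{1,1+\delta}>0$ on $[0,\infty)$, we have $\mathcal L\varphi^+\le(1+2\delta)\varphi^+$ there.

The set $Z=\{x\ge0:\varphi^-(x)\ge0\}$ lies in $[\delta,C\sqrt{\ln(1/\eta)}]$. On $Z$ we have $\beta w-x\ge1-2\delta$. The contribution of $-\eta e^{-2\kappa x}$ to $(\mathcal L-1+2\delta)\varphi^-$ is positive for $x\ge2\kappa+\kappa^{-1}$. For smaller $x$, it is dominated by the positive term of order $\sqrt\eta$. Hence
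$$\mathcal L\varphi^-\ge(1-2\delta)\varphi^-+c\quad\text{on }Z.\tag{26}$$

For either function $\varphi$, put $\Phi_k(y)=e^{t_ky}\varphi(x)$, where $x=y/(a_k\ell_k)$. Then
$$\Phi_{k+1}(y)=e^{t_ky}\,e^{-(1+o(1))x/\ell_k}\,\varphi\big((1+O(1/k))x\big).$$
Let $Y$ be the sum of three independent copies of $X_k$. Expand $(\delta_0+\sigma_k)^{*3}$ as in Lemma 3, where $\delta_0$ is the Dirac mass. Using $4e^{-t_ka_k}=1$, (15) and Theorem 3, we get, locally uniformly in $x\ge0$,
$$4\,\mathbb E\Phi_{k+1}(y+Y-a_k)=e^{t_ky}\Big[\varphi(x)+\frac{\mathcal L\varphi(x)+o(1)}{\ell_k}\Big].\tag{27}$$
The error is uniformly small for $k_1\le k\le d$, if the fixed level $k_1$ and the admissibility constant are large.

**Step 2: the upper bound.** Take $\varphi=\varphi^+$. On $[-\delta/2,\infty)$ it is comparable to $e^{-2\kappa x}$, and its derivatives are $O(\varphi)$. For $x\ge1$, the same expansion bounds the left side of (27) by $e^{-x/(2\ell_k)}(1+C/\ell_k)\Phi_k(y)$. Together with (27), this gives the bound $(1+(1+3\delta)/\ell_k)\Phi_k(y)$ for all $y\ge0$.

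The function $e^{-y}\Phi_{k+1}(y)$ decreases on $[-a_k,\infty)$, and $X_{k+1}\ge\max(\xi_{k+1},S_k-a_k)$. So (25) gives
$$\tilde N_{k+1}\Phi_{k+1}(X_{k+1})\le\omega\,\Phi_{k+1}(\xi_{k+1})+\Phi_{k+1}(S_k-a_k)\sum_i\tilde N_k^{(i)}.$$
By (5) and independence, $u_k=\mathbb E[\tilde N_k\Phi_k(X_k)]$ satisfies
$$u_{k+1}\le C+\big(1+(1+3\delta)/\ell_k\big)u_k.$$
Now $\sum_{j\le k}1/\ell_j\sim2\sqrt{k\ln4}$, and $\Phi_k(y)\ge\eta e^{\bar s_ky}$ by (24). This proves (i).

**Step 3: the lower bound.** Take $\varphi=\varphi^-$ and $\Psi_k=\max(\Phi_k,0)$. On $[0,\infty)$, both $\Psi_k$ and its Lipschitz constant are at most $e^{C\sqrt k}$. Put
$$m_k=4^k\,\mathbb E\big[\pi_k\Psi_k(X_k);\ |\zeta_k|\le3k^{0.4}\ \big|\ v_1=w_0\big].$$

First, $m_{k_1}\ge c$. Indeed, by Theorem 3, $X_{k_1}/(a_{k_1}\ell_{k_1})$ lies in a fixed compact interval inside $\{\varphi>0\}$ with probability at least $e^{-C\sqrt{k_1}}$. By (5), some such image also has $|\zeta_{k_1}|\le k_1^{0.4}$. Setting its first tile to $w_0$ changes $X_{k_1}$ by $O(k_1)=o(a_{k_1}\ell_{k_1})$ and $\zeta_{k_1}$ by $o(1)$. This single image contributes an amount bounded below uniformly on $\mathcal K$.

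Next, condition on a first quadrant that contributes to $m_k$, with value $y\ge\delta a_k\ell_k$. Call its three siblings *typical* if each has $|\zeta_k|\le k^{0.4}$. This fails with probability at most $e^{-ck^{0.8}}$.

For typical siblings, $|\zeta_{k+1}|\le3k^{0.4}$ and $\xi_{k+1}\le Ck^{0.8}$. So $X_{k+1}-(S_k-a_k)$ and the posterior probability of not splitting are both at most $e^{-ck^{3/2}}$. The margin $c$ in (26) absorbs these errors. Since $\Psi_{k+1}\ge\Phi_{k+1}$, (27) gives
$$m_{k+1}\ge\big(1+(1-2\delta)/\ell_k\big)m_k.$$

It remains to remove the weight $\Psi_k$. Fix $R>\max Z$ and put $k=d-\lceil R\ell_d\rceil$. Given $y$ as above, require that $(y+Y)/(a_k\ell_k)\in[R+\delta,R+2\delta]$. By Theorem 3 and the expansion in Step 1, applied to a smooth bump function, this has probability at least
$$c\,\ell_k^{-1}e^{t_ky}4^{-(R+2\delta)\ell_k}.$$
This is much larger than $e^{-ck^{0.8}}$. So we may also require typical siblings at every level from $k$ to $d-1$, at the cost of a constant factor.

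Since $A_{k,d-k}=(R+o(1))a_k\ell_k$, we then have $S_j-a_j\ge\delta a_k\ell_k/2$ at all these levels. Hence $\pi_d\ge\pi_k/2$, and
$$I_d\ge c\,\ell_k^{-1}4^{-2\delta\ell_k}m_k.$$
Choosing $\delta$ small proves (ii). ∎

### B. The sensitivity to the tile law

Changing $\mu$ may change $\theta$, and hence $\xi_k$ at every level. The next lemma shows that the leading effect of this change cancels.

**Lemma 8.** Let $\sum_w\eta(w)=0$, $\|\eta\|_1\le1$ and $0<s\le1$. The derivative of $H_k(s)$ with respect to $\mu$ in the direction $\eta$ is at most $C\,\mathbb E[\tilde N_ke^{sX_k}]$ in absolute value.

*Proof.* Let $|w|$ be the number of ones in a tile, so that the derivative of $\theta$ is $\dot\theta=4^{-r}\sum_w\eta(w)|w|$. Let $\Delta_{i,w}$ be the change of $X_k$ when tile $i$ is replaced by $w$. The derivative in question is
$$\mathbb E\Big[e^{sX_k}\Big(\sum_{i,w}\eta(w)(e^{s\Delta_{i,w}}-1)-s\dot\theta\,\frac{4^k(\hat\theta-\theta)}{\theta(1-\theta)}\Big)\Big].\tag{28}$$

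Let $\langle\cdot\rangle$ denote the posterior mean, and let $B$ be the block containing tile $i$. Then $e^{\Delta_{i,w}}=\langle R\rangle$. Here $R$ is the factor by which the replacement changes $K/p_\theta$ on $B$, or $Q_r/p_\theta$ if $B$ is a tile. We claim that
$$R^{\pm1}=1\pm b+O(\omega_B/n_B),\qquad b=\frac{(|w|-|v_i|)(\hat\theta_B-\theta)}{\theta(1-\theta)}.$$
If $n_B$ is large and $\hat\theta_B$ is close to $\theta$, this follows from
$$R=\Big(\frac{\hat\theta_B(1-\theta)}{\theta(1-\hat\theta_B)}\Big)^{|w|-|v_i|}\big(1+O(1/n_B)\big).$$
Otherwise $n_B\le C(1+\zeta_B^2)$, and the crude bound $R^{\pm1}\le(Cn_B)^{4^r}$ suffices.

Jensen's inequality and concavity give
$$s\langle1-R^{-1}\rangle\le e^{s\Delta_{i,w}}-1\le s\langle R-1\rangle .$$
Hence $e^{s\Delta_{i,w}}-1=s\langle b\rangle+O(s\langle\omega_B/n_B\rangle)$.

For every partition, $\sum_Bn_B(\hat\theta_B-\theta)=4^k(\hat\theta-\theta)$. The terms $s\langle b\rangle$ therefore cancel the last term of (28) exactly. The errors sum to $O(\tilde N_k)$. ∎

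### C. Proof of Theorem 1

Enlarge $\mathcal K$ to a compact convex neighborhood of the given compact set. Let $\varepsilon=\varepsilon(\mu)\downarrow0$. By Proposition 1, $T=T(\mu)$ is finite and tends to infinity. Put $d=\lfloor T-T^{3/4}\rfloor$. We show that
$$\ln(1/\varepsilon)=(2+o(1))\sqrt{T\ln4}.\tag{29}$$
The theorem then follows from (3).

**Step 1: the upper bound on $\varepsilon$.** For $0\le u<\varepsilon/2$, the law $\mu_u=\mu-u\eta_0$ has positive gain and the same $\theta$ as $\mu$. By (10),
$$\frac d{du}\mathbb E_{\mu_u}X_k\le-cI_k\le0$$
for every $k$. Hence $T(\mu_u)\ge T$, and $(\mu_u,d)$ is admissible. Integrate at $k=d$, using $0\le\mathbb E_{\mu_u}X_d\le a_d$ and Lemma 7(ii). This gives
$$\varepsilon\exp\{(2-o(1))\sqrt{T\ln4}\}\le Ca_d .$$

**Step 2: the lower bound on $\varepsilon$.** Let $\mu^0\in\mathcal N$ be a nearest point to $\mu$. The segment from $\mu^0$ to $\mu$ lies in $\mathcal K\cap\mathcal S$. Along it, consider the continuous function
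$$G=\max_{r\le k\le T}\sqrt k\,H_k(\bar s_k),$$
with $T=T(\mu)$ held fixed. At $\mu^0$, Lemma 5(i) gives $G\le C_1$. At $\mu$, we have $H_T(\bar s_T)\ge\bar s_Ta_T\ge1$, so $G>2C_1$. Let $\mu^1$ be the first point where $G=2C_1$.

Every law between $\mu^0$ and $\mu^1$ has $\mathbb EX_T\le H_T(\bar s_T)/\bar s_T=O(\sqrt T)$. By (9) and (3), its own stopping level exceeds $T$. So Lemma 7(i) applies to it up to level $d$.

For $d\le k<T$, (25) gives, as in Step 2 of Lemma 7,
$$\mathbb E[\tilde N_{k+1}e^{\bar s_{k+1}X_{k+1}}]\le C+4e^{-\bar s_ka_k}(1+H_k(\bar s_k))^3\,\mathbb E[\tilde N_ke^{\bar s_kX_k}].$$
Each multiplier is $1+O(T^{-1/2})$, and their product is $\exp O(T^{1/4})$.

By Lemma 8, $G$ is therefore Lipschitz between $\mu^0$ and $\mu^1$, with constant $\exp\{(2+o(1))\sqrt{T\ln4}\}$. It changes by at least $C_1$ over a distance of at most $\varepsilon$. This completes the proof of (29). ∎

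### D. Proofs of Theorem 2 and the corollaries

*Proof of Theorem 2.* A critical law has $T=\infty$, so Lemma 7 applies for all large $d$. Each tile reached by the posterior tree contains at least one leaf. Therefore
$$\mu(w_0)I_d\le\mathbb EN_d\le4^r\,\mathbb E\tilde N_d,$$
and the two parts of Lemma 7 give the result. ∎

*Proof of Corollary 1.* For i.i.d. pixels, $\mathbb Ee^{X_k}=2^{k+1}/(1-g)$. Jensen's inequality gives $F=0$, and Markov's inequality gives $\mathbb P(X_k\ge a_k\ell_k)\le e^{-ck^{3/2}}$. If the law belonged to $\mathcal S$, Theorem 3 would bound this probability below by $e^{-C\sqrt k}$. Hence it lies outside $\mathcal S$. ∎

*Proof of Corollary 2.* By (10), $F$ is nondecreasing in the direction $\eta_0$. Translating a sequence of laws with positive gain that converges to $\mu$, we see that $\mu+u\eta_0\in\mathcal S$ for all small $u\ge0$.

Step 1 of the proof of Theorem 1 therefore applies to the segment from $\mu+u\eta_0$ to $\mu$. It gives $u\exp\{(2-o(1))\sqrt{d\ln4}\}\le Ca_d$ whenever $(\mu+u\eta_0,d)$ is admissible. Hence $T(\mu+u\eta_0)$ is finite, and
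$$T(\mu+u\eta_0)\ln4\le\big(\tfrac14+o(1)\big)\ln^2(1/u).$$
By (3), this is the lower bound on $F$. The upper bound follows from Theorem 1, because $\varepsilon(\mu+u\eta_0)\le2u$. ∎
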